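\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\KL}{\mathrm{KL}}

\title{The density of a model can be worth more than any number of samples from it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A criterion for the resemblance between a mother distribution and a model often has to work from samples of the model, without its density. Since such samples are cheap, this looks like a purely computational cost. We show that it is a statistical cost and determine its worst-case size.

First, we construct a family of two-bin discretizations for which the closeness of two arbitrary distributions can be concluded from $O(\sqrt v)$ real observations when the model density is known. When the model can only be sampled, more than $v$ real observations are needed, however large the budget of model samples is. This quadratic gap is the largest possible.

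Second, for the Hellinger distance itself at threshold $\delta$, we construct convex classes on $K$ points in which $n$ real observations suffice with the density, while order $\delta n^2\log K$ observations in total are needed without it. This order is optimal. Hence, even for convex classes, the complexity of two-sample testing is not bounded by any function of the complexity of goodness-of-fit testing.
\end{abstract}

\noindent MSC(2020) \textit{Subject Classification}: Primary 62G10, Secondary 62C20, 68Q32

\section{Introduction}

Suppose that a simulator produces independent draws from a distribution $Q$, and that it was built to imitate the unknown distribution $P$ of some real data. Following Sheena \cite{Sheena}, we call $P$ the mother distribution and $Q$ the model distribution. That paper asks for a criterion of resemblance with two properties.
\begin{enumerate}
\item It can reach the positive conclusion that $P$ and $Q$ are close, in the sense that the Bayes error rate for telling them apart is near $1/2$.
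\item It uses only $n_1$ observations from $P$ and $n_2$ draws from $Q$. It does not use the density of $Q$, which is out of reach for many Bayesian and deep generative models.
\end{enumerate}
The criterion of \cite{Sheena} discretizes the two samples and compares them by the Hellinger distance. It needs a large $n_2$, which is acceptable because draws from the model cost only computer time. Behind this lies a natural principle: a model that can be sampled at will is as good as a model whose density is known. For one fixed finite partition the principle is correct.

We show that it fails in general. Suppose that $n$ real observations suffice for the positive conclusion, for every model, when the density is known. Our results are as follows.
\begin{enumerate}
\item If the distributions are arbitrary and closeness is required for every discretization in a given family, then $n_1$ may have to be of order $n^2$ \emph{for every} $n_2$ (Theorem \ref{thm:free}).
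\item If the distributions lie in a convex class on $K$ points and the Hellinger threshold is $\delta$, then $\max(n_1,n_2)$ may have to be of order $\delta n^2\log K$ (Theorem \ref{thm:convex}). Here $n$ and $\delta$ can stay fixed while $K\to\infty$.
\item Neither gap can be larger. The first one disappears when the $\chi^2$-divergence of the mother from the model is bounded (Section \ref{sec:criterion}).
\end{enumerate}

We now review the relevant work. The problem with a known density is called goodness-of-fit or identity testing, and the other is called two-sample or closeness testing. At a fixed threshold on $K$ unrestricted points they need order $\sqrt K$ \cite{Paninski,VV} and $K^{2/3}$ \cite{CDVV} observations. The difference vanishes once $n_2$ is of order $K$ \cite{BV,DK}. For unknown partitions into $k$ intervals, or into $k$ rectangles of fixed dimension, the first problem needs about $\sqrt k$ observations \cite{DKP}, and the second needs about $k^{4/5}$ \cite{DKN} or $k^{6/7}$ \cite{DKL}. The last of these gaps, $n$ against about $n^{12/7}$, is the largest that we know of in the literature for convex classes. Bun, Desai and Ferreira Pinto \cite{BDF} study general families of distinguishers, which is the setting of Theorem \ref{thm:free}. Hore and Barber \cite{HB} obtain positive conclusions for a blurred total variation distance.

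Gerber and Polyanskiy \cite{GP} observed in several classes that estimation to accuracy $\varepsilon$ needs order $\varepsilon^2n^2$ observations, and suggested that the relation may be universal. Jia and Polyanskiy \cite{JP} showed that estimation can be easier than this. They also proved the upper bound, up to a logarithm, for orthosymmetric convex Gaussian sequence models. Theorem \ref{thm:convex} shows that for convex classes of distributions the upper bound fails by an unbounded factor, and that it already fails for two-sample testing. Convexity is what makes this delicate, since the density criterion must then cope with all mixtures of the hard models. Without it, the uniform distributions on the faces $\{x_j=1\}$ of a large discrete cube give an easy separation.

Our hard models are uniform on a hidden subspace of pairwise orthogonal vectors. Such distributions are familiar from the testing of quantum stabilizer states \cite{GIKL}. We also use soft covering \cite{HV} and the second-moment argument of the leftover hash lemma \cite{ILL}.

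Section \ref{sec:def} defines the criteria and states the two main theorems. Section \ref{sec:constr} gives the constructions. Sections \ref{sec:one} and \ref{sec:two} treat the one-sample and two-sample problems for them. Section \ref{sec:criterion} shows that the gaps are sharp and gives a criterion that needs no density. The remaining proofs are in the Appendix.

\section{Divergences and Criteria}\label{sec:def}

We normalize the Hellinger divergence and the Bayes error rate as in \cite{Sheena}:
\[
D[P:Q]=2\int\bigl(\sqrt{dP}-\sqrt{dQ}\bigr)^2,\qquad
Er[P|Q]=\frac12\int\min(dP,dQ).
\]
Then $\sqrt D$ is a metric, $D\le\min(4,\,2\|P-Q\|_1)$, and $Er\ge\frac12-\sqrt{D/8}$. In particular $D\le8\epsilon^2$ implies $Er\ge\frac12-\epsilon$. Total variation means half of the $\ell_1$ distance. For a family $\cF$ of sets, let
\[
d_\cF(P,Q)=\sup_{f\in\cF}|P(f)-Q(f)|.
\]
The infimum of the Bayes error rates of the two-bin discretizations $\{f,f^c\}$, $f\in\cF$, is $(1-d_\cF)/2$.

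Fix a class $\cP$, a discrepancy $\rho$ and a threshold $t$. A \emph{criterion} is a possibly randomized rule such that, for all $P,Q\in\cP$,
\begin{itemize}
\item it accepts with probability at least $9/10$ if $P=Q$;
\item it accepts with probability at most $1/10$ if $\rho(P,Q)>t$.
\end{itemize}
Acceptance is thus a positive conclusion. A \emph{density criterion of size $n$} sees $n$ independent observations from $P$ and may depend on $Q$ in any way. A \emph{sample criterion of size $(n_1,n_2)$} sees only $n_1$ independent observations from $P$ and $n_2$ from $Q$. Repetition and a majority vote reduce the errors to any fixed level at the cost of a constant factor.

\begin{theo}\label{thm:free}
For every integer $v\ge1$ there is a countable family $\cF$ of finite unions of intervals in $[0,1]$, of VC dimension at most $10v+12$, such that the following holds for $d_\cF$ and the class of all densities on $[0,1]$.
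\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1)$ there is a density criterion with threshold $\epsilon$ and size at most $C\sqrt v/\epsilon^3$, where $C$ is an absolute constant.
\item[(ii)] For no $n_2$ is there a sample criterion of size $(v,n_2)$, even with threshold $0.99$.
\end{enumerate}
\end{theo}

\begin{theo}\label{thm:convex}
For every $A\ge1$ there are constants $C,c>0$ with the following property. Let $0<\delta\le1/A$, $n\ge C/\delta$ and $K\ge n^C$. Then there is a closed convex class of densities on $[0,1]$, all constant on the same $K$ intervals, such that the following holds for $D$.
\begin{enumerate}
\item[(i)] There is a density criterion with threshold $\delta$ and size $n$.
\item[(ii)] Every sample criterion with threshold $A\delta$ satisfies
\[
\min(n_1,n_2)\ge cn,\qquad \max(n_1,n_2)\ge c\,\delta n^2\log K .
\]
\end{enumerate}
The distant pairs used to prove (ii) have $Er[P|Q]\le\frac12-A\delta/4$.
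\end{theo}

For example, take $\delta=8\epsilon^2\le1$ and $A=1/\delta$. With the density, a number of observations depending only on $\epsilon$ establishes $Er\ge\frac12-\epsilon$. Without it, order $\log K$ observations are needed even to exclude $Er\le\frac14$.

We work on countable sample spaces. To pass to $[0,1]$, assign an interval to each point and spread its mass uniformly over that interval. We use two standard results, both valid at any fixed error probability.
\begin{itemize}
\item[(F1)] A known distribution on $k$ bins can be distinguished from all distributions at $\ell_1$ distance more than $\epsilon$ with $O(\sqrt k/\epsilon^2)$ observations \cite{VV}.
\item[(F2)] If a countable family $\cF$ has VC dimension $d\ge1$, the empirical distribution of $O(d/\epsilon^2)$ observations is within $\epsilon$ of the truth in $d_\cF$ \cite{DL}.
\end{itemize}
We sometimes draw a Poisson number of observations. Capping that number at a large multiple of its mean changes the errors by an arbitrarily small constant.

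\section{Construction of the Distributions}\label{sec:constr}

The idea is as follows. The model lives on a hidden subspace of pairwise orthogonal vectors, and the mother lives on a ``codeword'' inside that subspace. There are so many codewords that the samples reveal nothing except orthogonality. The density, in contrast, reveals a small set on which the model is concentrated. Within any small set the codewords are sparse, so a \emph{pair} of observations exposes a codeword. Outside the small set, orthogonal pairs are rare under the model, so a pair again suffices.

\subsection{Isotropic Subspaces}

Let $q$ be a prime, $m$ a positive multiple of $4$, and $V=\F_q^{2m}$. Two vectors are \emph{orthogonal} if
\[
\omega(x,x')=\sum_{i=1}^m(x_ix'_{m+i}-x_{m+i}x'_i)=0.
\]
Every vector is orthogonal to itself. A subspace is \emph{isotropic} if its vectors are pairwise orthogonal, and \emph{Lagrangian} if in addition it has dimension $m$. A \emph{$j$-frame} is an ordered $j$-tuple of linearly independent, pairwise orthogonal vectors. For $j\le m$ the number of $j$-frames is
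\begin{equation}\label{Nj}
N_j=\prod_{i=0}^{j-1}(q^{2m-i}-q^i)\ge q^{(2m-j)j}.
\end{equation}
By Witt's theorem \cite{Artin}, the linear maps preserving $\omega$ act transitively on $j$-frames. Hence a given $j$-frame lies in a uniformly random $k$-dimensional isotropic subspace with probability $\prod_{i<j}(q^k-q^i)/N_j$. For $k=m$ this equals
\begin{equation}\label{pij}
\pi_j=\prod_{i=0}^{j-1}(q^{m-i}+1)^{-1}.
\end{equation}
Transitivity also shows that choosing a uniform frame or isotropic subspace, and then a uniform Lagrangian containing it, is the same as choosing the Lagrangian first. Finally, $j$ independent uniform points of a $k$-dimensional space are linearly dependent with probability at most $q^{j-k}$.

\begin{lemma}\label{lem:mix}
For a distribution $\sigma$ on $V$, let $S(\sigma)=\{x:\sigma(x)>q^{-3m/2}\}$. Then $|S(\sigma)|\le q^{3m/2}$. The probability that two independent draws from $\sigma$ both lie outside $S(\sigma)$ and are orthogonal is at most $2/q$.
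\end{lemma}
\begin{proof}
The first claim is clear. The restriction $\sigma_0$ of $\sigma$ to $S(\sigma)^c$ has $\|\sigma_0\|_2^2\le q^{-3m/2}$. Write $1\{\omega=0\}=q^{-1}\sum_{t\in\F_q}e^{2\pi it\omega/q}$. For $t\ne0$ the matrix $(e^{2\pi it\omega(x,x')/q})_{x,x'}$ is $q^m$ times a unitary matrix. So the probability is at most $1/q+q^m\|\sigma_0\|_2^2\le2/q$.
\end{proof}

\begin{lemma}[soft covering]\label{lem:cover}
Let $p_1,\dots,p_R$ be independent random functions from a finite set $\Omega$ to $[0,b]$, each with sum at most $1$. Then
\[
E\Bigl\|\frac1R\sum_r(p_r-Ep_r)\Bigr\|_1\le\sqrt{b|\Omega|/R}.
\]
\end{lemma}
\begin{proof}
Let $\bar p=R^{-1}\sum_rEp_r$. The variance at a point $w$ is at most $b\bar p(w)/R$. Sum the standard deviations and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A Family of Two-Bin Discretizations}\label{sec:family}

Fix $v\ge1$ and a prime $q\ge v$. Put $L=100v^2$, $h=10(v+1)$ and $R=|V|^{v+1}$. Given $N\ge1$ and a list $f_1,\dots,f_R$ of $L$-frames, regarded as subsets of $V$, consider two experiments with outcome $(X_1,\dots,X_v,Y_1,\dots,Y_N)$.
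\begin{itemize}
\item[(E0)] Choose a uniform Lagrangian $\Lambda$. Draw all $X_i$ and $Y_j$ independently and uniformly from $\Lambda$.
\item[(E1)] Choose a uniform index $r$ and a uniform Lagrangian $\Lambda\supset f_r$. Draw independently the $X_i$ uniformly from $f_r$ and the $Y_j$ uniformly from $\Lambda$.
\end{itemize}

\begin{lemma}\label{lem:frames}
For every $N$ and all sufficiently large $m$ there is a list such that:
\begin{enumerate}
\item[(a)] $\sum_r(|f_r\cap T|-h)_+\le10|T|$ for every $T\subset V$ with $|T|\le q^{3m/2}$;
\item[(b)] the outcomes of (E0) and (E1) are within $1/100$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:frames}.
\end{proof}

For each $N$ choose such an $m$ and list, with $100L<q^m$, and call the resulting space $V_N$. Let $\X$ be the disjoint union of the components $V_1,V_2,\dots$, and let $\cF$ consist of the sets in all the lists.

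A nonempty shattered set lies in one component. If a set $T$ of $h+3\ge23$ points were shattered, its subsets of size $h+1$ would contribute $\binom{|T|}2>10|T|$ to the sum in (a). So the VC dimension of $\cF$ is at most $h+2=10v+12$.

\subsection{A Convex Class}\label{sec:class}

Now let $q$ be any prime, $v\ge1$ and $m=800v$. Let $\F$ be a field whose order $H$ is a power of $2$ with $|V|^2\le H<2|V|^2$. Let $\mathcal R$ be the set of the $H^{4v}$ polynomials over $\F$ of degree less than $4v$. Distinct members agree at fewer than $4v$ points. The values of a uniform member at $v$ distinct points are independent and uniform.

To each $r\in\mathcal R$ we attach an isotropic subspace $W_r$ of dimension $m/2$. On $\mathcal Z=V\times\F^2$ define two kinds of distributions:
\begin{itemize}
\item $\mu_r$ is the law of $(x,z,r(z))$, where $(x,z)$ is uniform on $W_r\times\F$;
\item $\nu_\Lambda$ is uniform on $\Lambda\times\F^2$, where $\Lambda$ is a Lagrangian.
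\end{itemize}
Consider two experiments.
\begin{itemize}
\item[(E0$'$)] Choose a uniform Lagrangian $\Lambda$. Take two independent samples of size $v$ from $\nu_\Lambda$.
\item[(E1$'$)] Choose a uniform $r$ and a uniform Lagrangian $\Lambda\supset W_r$. Take independent samples of size $v$, the first from $\mu_r$ and the second from $\nu_\Lambda$.
\end{itemize}

\begin{lemma}\label{lem:spaces}
The subspaces $W_r$ can be chosen such that:
\begin{enumerate}
\item[(a)] for every $S\subset V$ with $|S|\le q^{3m/2}$, fewer than $|V|$ polynomials $r$ satisfy $|W_r\cap S|\ge|W_r|/2$;
\item[(b)] the outcomes of (E0$'$) and (E1$'$) are within $2^{-v}$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:spaces}.
\end{proof}

Fix such a choice and an even number $M$ of \emph{cells}. Let $\mathcal G$ be the set of distributions on $\{1,\dots,M\}\times\mathcal Z$ of the form
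\begin{equation}\label{G}
G=\sum_{i=1}^M\mathbf 1_i\otimes\Bigl(\sum_ra_{ir}\mu_r+\sum_\Lambda b_{i\Lambda}\nu_\Lambda\Bigr),\qquad a_{ir},\,b_{i\Lambda}\ge0,
\end{equation}
where $\mathbf 1_i$ is the point mass at $i$. Identify $\F$ with a vector space over $\F_2$ with its dot product. Let $\K$ be the random map
\[
(i,x,z,y)\longmapsto(i,z,u,u\cdot y),\qquad u\text{ uniform on }\F\setminus\{0\}.
\]
Within a cell, $\K\nu_\Lambda$ is uniform. The density of $\K\mu_r$ with respect to this uniform law is $1+\chi_r$, where $\chi_r(z,u,s)=(-1)^{s+u\cdot r(z)}$.

For $\gamma,\eta\in(0,1]$, our class consists of the distributions
\begin{equation}\label{PG}
P_G=(1-\eta)\mathbf 1_*+\eta\gamma\,G+\eta(1-\gamma)\,\K G,\qquad G\in\mathcal G.
\end{equation}
Here $*$ is an extra point, and the three terms live on disjoint sets. The class is closed and convex. If $M\le2^v$, its sample space has at most $1+M|V|H^2+2MH^2\le q^{11m}$ points.

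\section{One Sample Problem}\label{sec:one}

In this section the density of the model is known.

\subsection{Proof of Theorem \ref{thm:free} (i)}

Let $\tau=c_0\epsilon^2$, where $c_0$ is a small absolute constant. If $q<1/\tau$, then $\sqrt v\le\tau^{-1/2}$, and (F2) gives a criterion of size $O(v/\epsilon^2)=O(\sqrt v/\epsilon^3)$. So assume $1/q\le\tau$.

In each component $V$ let $S=S(Q(\cdot\,|V))$, or $S=\emptyset$ if $Q(V)=0$. Consider the incidences $(r,x)$ with $x\in f_r\cap S$. By Lemma \ref{lem:frames}(a), a collection of incidences that involves a set $J$ of indices and a set $T$ of points has at most $h|J|+10|T|$ members. By Hall's theorem, each incidence can be assigned to its index or to its point so that each index receives at most $h$ and each point at most $10$. Thus every $f\in\cF$ has a partition
\[
f=f^0\cup f^1\cup f^2,\qquad |f^0|\le h,\qquad f^2=f\setminus S,
\]
such that no point lies in more than $10$ of the sets $f^1$. Note that $Q(f^2)\le Lq^{-3m/2}\le\tau$.

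Call $f^1$ \emph{heavy} if $Q(f^1)>\tau$. There are at most $10/\tau$ heavy sets. Call a point $x$ \emph{large} if $Q(x)>\tau/h$, and \emph{small} otherwise. Call a pair of observations \emph{flagged} if both lie in the same non-heavy $f^1$, or if they lie in the same component, are outside its set $S$, and are orthogonal. By Lemma \ref{lem:mix}, two independent draws from $Q$ are flagged with probability at most $10\tau+2/q\le12\tau$.

The criterion accepts if the following four checks all pass. Here $C_1$ is a large absolute constant, chosen before $c_0$.
\begin{enumerate}
\item In $O(\epsilon^{-2}\log(2/\epsilon))$ observations, the frequency of each heavy $f^1$ is within $\epsilon/6$ of $Q(f^1)$.
\item Among $\lceil C_1/\epsilon\rceil$ observations no pair is flagged.
\item Make one bin for each large point and one for all the small points. The test (F1) accepts at distance $\epsilon/6$. This takes $O(\sqrt{h/\tau}/\epsilon^2)$ observations.
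\item Among a Poisson number of observations with mean $s=C_1\sqrt h/\epsilon$, no small point occurs twice.
\end{enumerate}
The total size is $O(\sqrt v/\epsilon^3)$.

Suppose that $P=Q$. Checks 1 and 3 pass with probability as near $1$ as we wish, by Hoeffding's inequality and (F1). Checks 2 and 4 fail with probability $O(C_1^2c_0)$, by counting the expected number of offending pairs.

Suppose that $|P(f)-Q(f)|>\epsilon$. Then $P$ and $Q$ differ by more than $\epsilon/3$ on one of the three parts of $f$.
\begin{itemize}
\item If this part is a heavy $f^1$, check 1 fails with high probability.
\item If it is a non-heavy $f^1$ or $f^2$, its $Q$-mass is at most $\tau$, so its $P$-mass exceeds $\epsilon/3$. With high probability two of the observations in check 2 fall in it, and they are flagged.
\item If it is $f^0$, then $P$ and $Q$ differ by more than $\epsilon/6$ on its large points or on its set $T$ of small points. Check 3 detects the first case.
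\end{itemize}
In the remaining case $Q(T)\le\tau$, so $P(T)>\epsilon/6$. The function $\psi(u)=u-\log(1+u)$ is convex and increasing, and $\psi(u)\ge u^2/(2+2u)$. Since $|T|\le h$, the probability that no point of $T$ occurs twice is
\[
\exp\Bigl(-\sum_{x\in T}\psi(sP(x))\Bigr)\le\exp\Bigl(-h\,\psi\Bigl(\frac{C_1}{6\sqrt h}\Bigr)\Bigr)\le\exp\Bigl(-\frac{(C_1/6)^2}{2+C_1/3}\Bigr).
\]
This is small for large $C_1$. \qed

\subsection{The Convex Class}

The size in the next proposition does not depend on $v$.

\begin{prop}\label{prop:one}
For every $\gamma$ there are a prime $q$ and constants $M_0,C_2$, depending only on $\gamma$, with the following property. For all $v$, $\eta$ and even $M\ge M_0$, the class \eqref{PG} has a density criterion for $D$ with threshold $16\gamma\eta$ and size at most $C_2\sqrt M/\eta$.
\end{prop}

\begin{proof}
Let $P_G$ be the mother and $P_{G'}$ the model. Fix representations \eqref{G}, let $g_i$ be the $G$-mass of cell $i$, and mark the quantities of $G'$ by primes. An observation from $P_G$ is a recognizable draw from $G$ with probability $\eta\gamma$. So it suffices to give a test that uses $O(\sqrt M)$ draws from $G$ and has errors at most $1/20$. Put $\xi=4v|V|/H\le4v/|V|$. We take $q$ so large that $\xi\le1/2$ and
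\begin{equation}\label{qlarge}
4\xi+2\sqrt\xi+\sqrt{2/q}\le\gamma,\qquad 144/(q\gamma^2)\le1/50 .
\end{equation}

\emph{Step 1: labels.} Let $\sigma_i$ be the law of the $V$-coordinate under $G'$ given cell $i$. Let $S_i=S(\sigma_i)$, or $S_i=\emptyset$ if $g_i'=0$. Let $\mathcal L_i$ be the list of all $r$ with $|W_r\cap S_i|\ge|W_r|/2$. By Lemma \ref{lem:spaces}(a), $|\mathcal L_i|<|V|$.

The \emph{label} of an observation $(i,x,z,y)$ is the first $r\in\mathcal L_i$ with $r(z)=y$, if there is one. Except with probability $\xi$, a draw from $\mu_r$ with $r\in\mathcal L_i$ has label $r$, and a draw from any other $\mu_r$ or from any $\nu_\Lambda$ has no label. So if $c_{ir}$ is the $G$-probability of cell $i$ and label $r$, then
\begin{equation}\label{decode}
\sum_{r\in\mathcal L_i}|c_{ir}-a_{ir}|\le2\xi g_i,
\end{equation}
and likewise for $G'$.

Call $r$ \emph{frequent} in cell $i$ if $r\in\mathcal L_i$ and $c'_{ir}>g_i'/q$. Call all other polynomials \emph{rare} in cell $i$. In each cell make one bin for each frequent label and one for the rest. There are at most $Mq$ bins. Let $\Delta$ be the $\ell_1$ distance between $G$ and $G'$ on these bins, and put
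\[
t_i=\Bigl(\sum_{r\text{ rare in cell }i}a_{ir}^2\Bigr)^{1/2}.
\]

\emph{Step 2: a bound for $D$.} Every rare $r$ has $a'_{ir}\le2g'_i/q$. If $r\in\mathcal L_i$, this follows from $(1-\xi)a'_{ir}\le c'_{ir}$. Otherwise $W_r$ has a point outside $S_i$, which gives $a'_{ir}q^{-m/2}\le g'_iq^{-3m/2}$. Hence $t_i'\le g_i'\sqrt{2/q}$. Writing $a_i=(a_{ir})_r$ and using \eqref{decode}, we get
\[
\sum_i\|a_i-a_i'\|_2\le\Delta+4\xi+\sum_it_i+\sqrt{2/q}.
\]
Under the uniform law we have $\chi_r^2=1$, and for $r\ne r'$,
\[
|E\chi_r\chi_{r'}|=\Bigl|\Pr(r(z)=r'(z))-\frac{\Pr(r(z)\ne r'(z))}{H-1}\Bigr|\le\xi .
\]
Therefore $E|\sum_r\beta_r\chi_r|\le\|\beta\|_2+\sqrt\xi\,\|\beta\|_1$ for every vector $\beta$. Apply this with $\beta=a_i-a_i'$ in each cell. Since $\sum_i|g_i-g_i'|\le\Delta$, \eqref{qlarge} gives
\[
\|\K G-\K G'\|_1\le\sum_i|g_i-g_i'|+\sum_i\|a_i-a_i'\|_2+2\sqrt\xi\le2\Delta+\sum_it_i+\gamma .
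\]
Moreover $D[P_G:P_{G'}]\le\eta\,(4\gamma+2\|\K G-\K G'\|_1)$. So $D[P_G:P_{G'}]>16\gamma\eta$ forces $\Delta>\gamma$ or $\sum_it_i>3\gamma$. The test (F1) detects $\Delta>\gamma$ with $O(\sqrt M)$ draws and errors at most $1/50$. It remains to detect the case
\begin{equation}\label{case}
\Delta\le\gamma,\qquad\sum_it_i>3\gamma .
\end{equation}

\emph{Step 3: flagged pairs.} Two observations in cell $i$ are \emph{flagged} if they have the same rare label, or if their $V$-coordinates lie outside $S_i$ and are orthogonal. By Lemma \ref{lem:mix}, two independent draws from $G'$ given cell $i$ are flagged with probability at most $1/q+2/q$.

Two independent draws from $\mu_r$, with $r$ rare, are flagged with probability at least $1/4$. If $r\in\mathcal L_i$, this is because of their labels. Otherwise it is because more than half of $W_r$ lies outside $S_i$. So two independent draws from $G$ given cell $i$ are flagged with probability at least $t_i^2/(4g_i^2)$.

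Split cell $i$ into $k_i=\lfloor Mg_i'\rfloor+1$ subcells, so that $\sum_ik_i\le2M$. Draw a Poisson number of observations with mean $s=C_1\sqrt M$, and send each to a uniformly chosen subcell of its cell. Take $M_0=4C_1^2$, so that $s\le M/2$. Let $Z$ be the number of subcells that receive exactly two observations, forming a flagged pair. This is a sum of independent indicators. If $G=G'$, then
\[
EZ\le\sum_i\frac{k_i}2\Bigl(\frac{sg_i'}{k_i}\Bigr)^2\frac3q\le\frac{3C_1^2}{2q}.
\]

Now assume \eqref{case}. A cell with $sg_i>k_i$ has $g_i>2g_i'$, so such cells have total $G$-mass at most $2\Delta$. Since $t_i\le g_i$, the set $I$ of the other cells has $\sum_{i\in I}t_i>\gamma$. A Poisson variable with mean $u\le1$ equals $2$ with probability at least $u^2/6$. By the Cauchy--Schwarz inequality,
\[
EZ\ge\frac{s^2}{24}\sum_{i\in I}\frac{t_i^2}{k_i}\ge\frac{C_1^2\gamma^2}{48}.
\]
Accept if (F1) accepts and $Z<C_1^2\gamma^2/96$. If $G=G'$, the second condition fails with probability at most $1/50$, by Markov's inequality and \eqref{qlarge}. Under \eqref{case} it holds with probability at most $4/EZ$, by Chebyshev's inequality. This is small for large $C_1$.
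\end{proof}

\section{Two Sample Problem}\label{sec:two}

In this section the model can only be sampled. To rule out a criterion, it suffices to give a random pair with $P=Q$ and a random pair beyond the threshold whose data are less than $4/5$ apart in total variation.

\subsection{Proof of Theorem \ref{thm:free} (ii)}

We may assume $n_2\ge1$. Use the component $V_{n_2}$. In (E0) we have $P=Q$. In (E1) we have $P(f_r)-Q(f_r)=1-L/q^m>0.99$. By Lemma \ref{lem:frames}(b), the data are within $1/100$ in total variation. \qed

\subsection{The Convex Class}

\begin{prop}\label{prop:two}
Suppose that $100M\le2^v$. Every sample criterion for $D$ on the class \eqref{PG} with threshold $\eta$ satisfies
\[
n_1+n_2>\frac{vM}{6\eta},\qquad\min(n_1,n_2)>\frac{\sqrt M}{2\eta}.
\]
\end{prop}

\begin{proof}
Give all cells mass $1/M$ and treat them independently. Under the first hypothesis, choose $\Lambda_i$ as in (E0$'$), and let both $G$ and $G'$ equal $\nu_{\Lambda_i}$ in cell $i$. Under the second, choose $(r_i,\Lambda_i)$ as in (E1$'$). In cell $i$ let $G$ equal $\mu_{r_i}$ and let $G'$ equal $\nu_{\Lambda_i}$.

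Under the second hypothesis $\K G'$ is uniform, and $\K G$ is uniform on half of its support. These two have $D=4-2\sqrt2>1$ and total variation $1/2$. By the data-processing inequality, $G$ and $G'$ are at least as far apart. Hence
\begin{equation}\label{far}
D[P_G:P_{G'}]>\eta,\qquad Er[P_G|P_{G'}]\le\tfrac12-\tfrac\eta4 .
\end{equation}

Prepare, in each cell, $v$ draws from $G$ and $v$ draws from $G'$ conditioned on that cell. By Lemma \ref{lem:spaces}(b), the laws of these stocks under the two hypotheses are within $M2^{-v}$ in total variation. Generate each observation as follows. Output $*$ with probability $1-\eta$. Otherwise choose a uniform cell, take the next unused draw from the appropriate stock, and apply $\K$ with probability $1-\gamma$.

If $n_1+n_2\le vM/(6\eta)$, the number of requests to a given cell is binomial with mean at most $v/6$. It exceeds $v$ with probability at most $(e/6)^v\le2^{-v}$. The requests have the same law under both hypotheses. So the data are within $2M2^{-v}\le1/50$ in total variation. This proves the first bound.

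For the second bound, fix $\Lambda$ and use $\nu_\Lambda$ in every cell. Let $G'$ be uniform over the cells. Group the cells into $M/2$ pairs, and let $G$ be uniform over a random choice of one cell from each pair. Again \eqref{far} holds. The real sample can be coupled with a sample from $P_{G'}$ unless two observations fall in the same pair, which has probability at most $n_1^2\eta^2/M$. Hence $n_1>\sqrt M/(2\eta)$. The bound for $n_2$ follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Take $\gamma=1/(16A)$ and $\eta=A\delta$, so that $16\gamma\eta=\delta$. Let $q,M_0,C_2$ be as in Proposition \ref{prop:one}, with $C_2\ge1$. Let $M$ be the largest even integer not exceeding $(\eta n/C_2)^2$. Let $v$ be the largest integer with $q^{8800v}\le K$.

If $C$ is large enough in terms of $A$, then $M\ge M_0$ and $2^v\ge100n^2\ge100M$. Also $M\asymp(\delta n)^2$ and $v\asymp\log K$, with constants depending only on $A$. The sample space has at most $q^{11m}\le K$ points. Propositions \ref{prop:one} and \ref{prop:two} give (i) and (ii), and \eqref{far} gives the last assertion.
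\end{proof}

\section{Criteria without the Density}\label{sec:criterion}

We first check that the two gaps cannot be enlarged. For Theorem \ref{thm:free} this follows from known arguments (compare \cite{BDF}). Let $\cF$ be a countable family of VC dimension $d$ on a countable space, and fix a threshold below $1/2$. The pairing argument of Proposition \ref{prop:two}, applied to a shattered set, shows that a density criterion needs $n\ge c\sqrt d$. By (F2), there is a sample criterion with $n_1=n_2=O(d)=O(n^2)$.

The next theorem supplies the matching bound for Theorem \ref{thm:convex}.

\begin{theo}\label{thm:upper}
Let $\cP$ be a closed convex class of distributions on $K\ge2$ points. The following holds with an absolute constant $C$.
\begin{enumerate}
\item[(i)] For any pseudometric, a density criterion of size $n$ with threshold $t$ yields a sample criterion with threshold $2t$, $n_1\le Cn$ and $n_2\le Cn^2\log K$.
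\item[(ii)] For $D$, a density criterion of size $n$ with threshold $\delta\le1$ yields a sample criterion with threshold $4\delta$, $n_1\le Cn$ and $n_2\le C(n+\delta n^2\log(K/\delta))$.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

In Theorem \ref{thm:convex} we have $n\le\delta n^2$ and $\log(K/\delta)\le2\log K$ when $C\ge1$. Thus for $A\ge4$ the feasible sizes for its class are, up to constants, exactly those with
\[
\min(n_1,n_2)\gtrsim n\qquad\text{and}\qquad\max(n_1,n_2)\gtrsim\delta n^2\log K,
\]
and no convex class on $K$ points requires more.

In the hard pairs of Theorem \ref{thm:free}, the mother sits on a set of tiny model probability. If this is excluded, there is a simple way to dispense with the density. Let $\X$ be countable. Take a density criterion of size $n$ with threshold $\epsilon$, for $d_\cF$ and all distributions on $\X$. Write $\varphi_R(x_1,\dots,x_n)$ for its acceptance probability when the model is $R$.

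\medskip\noindent-- \textbf{Pooled Criterion} --

\noindent Pool the real observations $X_1,\dots,X_n$ with $n_2$ model draws. Let $\hat R$ be the empirical distribution of these $N=n+n_2$ points. Accept with probability $\varphi_{\hat R}(X_1,\dots,X_n)$.

\begin{theo}\label{thm:pool}
If $P=Q$, the pooled criterion accepts with probability at least $9/10-n^2/(2N)$. If $d_\cF(P,Q)>2\epsilon$ and $\sum_xP(x)^2/Q(x)\le B$, it accepts with probability at most
\[
\frac1{10}+\theta+2\theta^2+\frac{21B}{N\epsilon^2},\qquad\theta=n\sqrt{B/N}.
\]
\end{theo}
\begin{proof}
Let $w=P/Q$. We compare two laws for a pool $Z_1,\dots,Z_N$ and indices $I_1,\dots,I_n$, writing $W=\sum_iw(Z_i)$. In the actual law, the indices are uniform among distinct tuples, the $Z_{I_j}$ come from $P$, and the other points come from $Q$. In the ideal law, all $Z_i$ come from $Q$, and the indices are then independent with probabilities $w(Z_i)/W$ (arbitrary if $W=0$).

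On the support of the actual law, the ratio of ideal to actual probabilities is $N(N-1)\cdots(N-n+1)/W^n$. So the total variation distance is at most
\[
\frac{n^2}{2N}+\frac nNE(W-N)_+\le\frac{n^2}{2N}+\frac nN\bigl(nB+\sqrt{NB}\bigr)\le\theta+2\theta^2,
\]
where $E$ refers to the actual law. If $P=Q$, then $W=N$ and only the first term remains.

Under the ideal law, given the pool, the $Z_{I_j}$ are independent draws from $\hat P=\sum_iw(Z_i)\mathbf 1_{Z_i}/W$. If $P=Q$, then $\hat P=\hat R$, which gives the first claim. For the second claim, fix $f$ with $|P(f)-Q(f)|>2\epsilon$. By Chebyshev's inequality, except with probability $21B/(N\epsilon^2)$ we have
\[
W\ge\frac N2,\qquad\Bigl|\sum_iw(Z_i)\bigl(1\{Z_i\in f\}-P(f)\bigr)\Bigr|\le\frac{N\epsilon}4,\qquad|\hat R(f)-Q(f)|\le\frac\epsilon2 .
\]
Then $d_\cF(\hat P,\hat R)>\epsilon$, and the density criterion accepts with probability at most $1/10$.
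\end{proof}

We add three remarks on the scope of these results.
\begin{enumerate}
\item Theorem \ref{thm:free} concerns a budget $n_2$ that is fixed in advance, and the hard models depend on it. Theorems \ref{thm:upper}(i) and \ref{thm:pool} show that such an example needs both an infinite sample space and unbounded likelihood ratios.
\item An estimator with Hellinger accuracy $A\delta/4$ and small failure probability, applied to both samples, gives a sample criterion with threshold $4A\delta$. So Theorem \ref{thm:convex}, used with $4A$ in place of $A$, also gives the lower bound $c\,\delta n^2\log K$ for estimation.
\item Our examples are artificial, and we make no claim about computing time. We do not know whether a familiar geometric family behaves as in Theorem \ref{thm:free}.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:frames}}\label{app:frames}

Choose the $L$-frames $f_r$ independently and uniformly. We show that (a) and (b) each hold with probability tending to $1$ as $m\to\infty$.

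(a) Fix $T$ with $1\le|T|\le q^{3m/2}$. Any $j$ given positions of $f_r$ form a uniform $j$-frame. By \eqref{Nj}, for large $m$,
\[
\Pr(|f_r\cap T|\ge j)\le L^j|T|^j/N_j\le(Lq^{L-m/2})^j\le|V|^{-j/5}.
\]
Let $e_r=(|f_r\cap T|-h)_+$. Since $|V|^{-h/5}=R^{-2}$, we have $E|V|^{e_r/5}\le1+L/R^2$. By independence, $E|V|^{\sum_re_r/5}\le e^{L/R}\le2$. Hence
\[
\Pr\Bigl(\sum_re_r>10|T|\Bigr)\le2|V|^{-2|T|}.
\]
There are at most $|V|^t$ sets of size $t$, so (a) fails with probability at most $4/|V|$.

(b) Let $p_r$ be the law of the outcome of (E1) given $r$ and $f_r$. Let $\tilde p_r$ be its restriction to the event that $f_r,Y_1,\dots,Y_N$ together are linearly independent. This removes mass at most $q^{L+N-m}$. By \eqref{pij},
\[
\tilde p_r\le q^{-mN}\pi_{L+N}/\pi_L\le|V|^{-N}q^{N(L+N)}.
\]
Lemma \ref{lem:cover}, with $|\Omega|=|V|^{v+N}$, gives
\[
E\Bigl\|\frac1R\sum_rp_r-Ep_1\Bigr\|_1\le\sqrt{q^{N(L+N)}/|V|}+2q^{L+N-m}\longrightarrow0 .
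\]
Under $Ep_1$, the Lagrangian $\Lambda$ is uniform and $f_1$ is a uniform $L$-frame in it. Replacing $f_1$ by $L$ independent uniform points of $\Lambda$ changes the law by at most $q^{L-m}$ in total variation. The outcome then has the law of (E0), given that the $X_i$ select distinct positions. They fail to do so with probability at most $v^2/(2L)=1/200$. Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:spaces}}\label{app:spaces}

Choose the $W_r$ independently and uniformly.

(a) Fix $S$ and let $j=m/4$. If $|W_r\cap S|\ge|W_r|/2$, then $W_r\cap S$ contains at least $(|W_r|/2-q^j)^j\ge(|W_r|/4)^j$ $j$-frames. The expected number of $j$-frames in $W_r\cap S$ is at most $|S|^j|W_r|^j/N_j$. By Markov's inequality and \eqref{Nj},
\[
\Pr\bigl(|W_r\cap S|\ge|W_r|/2\bigr)\le(4q^{-m/4})^{m/4}\le q^{-m^2/32}.
\]
Also $|\mathcal R|=H^{4v}\le q^{20mv}=q^{m^2/40}$. So the probability that at least $|V|$ polynomials have this property is at most $(q^{-m^2/160})^{|V|}\le8^{-|V|}$. There are at most $2^{|V|}$ sets $S$, so (a) fails with probability at most $4^{-|V|}$.

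(b) In both experiments the $\F^2$-coordinates of the second sample are uniform and independent of everything else, so we discard them. The outcome then lies in a set $\Omega$ of size $(|V|^2H^2)^v\le H^{3v}$. Let $p_r$ be its law in (E1$'$) given $r$ and $W_r$. By Lemma \ref{lem:cover} with $b=1$ and Markov's inequality, with probability at least $1/2$ the average of the $p_r$ is within $H^{-v/2}$ of its expectation in total variation.

Under that expectation, $\Lambda$ is uniform, $W$ is a uniform $(m/2)$-dimensional subspace of $\Lambda$, and $r$ is uniform and independent of $(\Lambda,W)$. Given $\Lambda$, and given that they are linearly independent, the $v$ points drawn from $W$ are uniform among linearly independent $v$-tuples in $\Lambda$. The same is true in (E0$'$). Given that the $v$ coordinates $z$ are distinct, the values $r(z)$ are independent and uniform. So the total variation between (E0$'$) and (E1$'$) is at most
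\[
H^{-v/2}+q^{v-m/2}+v^2/H\le2^{-v}.
\]
Thus (a) and (b) hold together with positive probability. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The argument turns a test into an estimator. It is in the spirit of learning by refutation \cite{KL}, and uses the averaging of predictive distributions from \cite{YB}. Let $\varphi_R$ be the acceptance probability of the density criterion for the model $R$. Write $G^n\varphi_R$ for its mean under $n$ independent draws from $G$. In this subsection $G$ and $S$ denote members of $\cP$.

\begin{lemma}\label{lem:surrogate}
Let $\mathcal C\subset\cP$ be closed and convex. Let $S\in\mathcal C$ be known, and let $G\in\mathcal C$ satisfy $\KL(G\|S)\le\kappa$ for a known $\kappa>0$. From $O(n+n^2\kappa)$ draws from $G$ one can construct a random $R\in\mathcal C$ with $E[G^n\varphi_R]\ge0.89$.
\end{lemma}
\begin{proof}
Put $u=0.04$, $T=\lceil5000n\kappa\rceil$ and $R_0=S$. Given $R_t$, define a law $\tilde R$ on $\X^n$ by
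\[
\tilde R(x)=R_t^n(x)\,e^{-u\varphi_{R_t}(x)}/Z .
\]
Since $R_t^n\varphi_{R_t}\ge0.9$, Hoeffding's lemma gives $\log Z\le-0.9u+u^2/8$.

Draw fresh $Y_1,\dots,Y_n$ from $G$. Let $R^+$ be the average over $i$ of the conditional law under $\tilde R$ of the $i$th coordinate, given that the earlier ones are $Y_1,\dots,Y_{i-1}$. Let $R_{t+1}$ minimize $\KL(\cdot\|R^+)$ over $\mathcal C$. Csisz\'ar's projection inequality \cite{Csiszar} states that $\KL(G\|R_{t+1})\le\KL(G\|R^+)$ for all $G\in\mathcal C$. By convexity and the chain rule,
\[
E[\KL(G\|R_{t+1})\mid R_t]\le\frac1n\KL(G^n\|\tilde R)\le\KL(G\|R_t)+\frac un\Bigl(G^n\varphi_{R_t}-0.9+\frac u8\Bigr).
\]
Summing over $t<T$ gives
\[
\frac1T\sum_{t<T}E[G^n\varphi_{R_t}]\ge0.9-\frac u8-\frac{n\kappa}{uT}\ge0.89 .
\]
Output $R_t$ for a uniformly chosen $t<T$.
\end{proof}

Suppose that the model draws provide an $R\in\cP$ with $E[Q^n\varphi_R]\ge0.87$. Accept if both the real sample and a fresh model sample of size $n$ pass $\varphi_R$. If $P=Q$, Jensen's inequality shows that this happens with probability at least $0.87^2>3/4$. If $P$ and $Q$ are beyond the new threshold, the triangle inequality puts one of them beyond the old threshold from $R$. Acceptance then has probability at most $1/10$. A constant number of repetitions gives a sample criterion. So it remains to find $R$.

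For each point $x$ choose a member of $\cP$ that maximizes the mass of $x$, and let $S_0$ be the average of these $K$ members. Then $Q\le KS_0$ for all $Q\in\cP$. Lemma \ref{lem:surrogate} with $S=S_0$ and $\kappa=\log K$ proves (i).

For (ii) we first improve the starting point. The output of Lemma \ref{lem:surrogate} has $D[G:R]>\delta$ with probability at most $0.11/0.9<1/8$. Repeat the construction $O(\log(1/\beta))$ times. Select an output that is within $2\sqrt\delta$, in the metric $\sqrt D$, of more than half of the outputs. With probability at least $1-\beta$ this gives $\hat G\in\mathcal C$ with
\begin{equation}\label{est}
\sum_x\frac{(G-\hat G)^2}{G+\hat G}\le D[G:\hat G]\le9\delta .
\end{equation}

Let $J=\lceil\log_2(1/\delta)\rceil$ and $\lambda_j=2^{j-J}$, and define
\[
\Phi_\lambda(S)=\sum_x\frac{\lambda^2(Q-S)^2}{S+\lambda Q}.
\]
We construct $S_j\in\cP$, $j=0,\dots,J$, with $S_j\ge16^{-j}S_0$ and, with high probability, $\Phi_{\lambda_j}(S_j)\le1152\delta$. For $j=0$ we have $\Phi_{\lambda_0}(S_0)\le\lambda_0+\lambda_0^2\le2\delta$.

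At step $j$ write $S=S_{j-1}$ and $\lambda=\lambda_j$. By induction, $\Phi_\lambda(S)\le4\Phi_{\lambda/2}(S)\le4608\delta$. Put
\[
G=(1-\lambda)S+\lambda Q,\qquad\mathcal C=(1-\lambda)S+\lambda\cP .
\]
Then $G,S\in\mathcal C\subset\cP$ and $G\le16^JKS$. For $y\ge0$ we have the elementary bound
\[
y\log y-y+1\le C(1+\log_+y)\frac{(y-1)^2}{y+1}.
\]
Since $G+S\ge S+\lambda Q$, it gives $\KL(G\|S)\le C'\log(K/\delta)\,\Phi_\lambda(S)\le\kappa$, where $\kappa=C''\delta\log(K/\delta)$.

Obtain $\hat G=(1-\lambda)S+\lambda\hat Q$, with $\hat Q\in\cP$, from \eqref{est} with $\beta=\lambda/200$. Set $S_j=(S+15\hat Q)/16$. Then
\begin{gather*}
S_j+\lambda Q\ge\max\Bigl(\frac{S+\lambda Q}{16},\frac{G+\hat G}{32}\Bigr),\\
(Q-S_j)^2\le\frac{(Q-S)^2}{128}+2(Q-\hat Q)^2 .
\end{gather*}
Since $G-\hat G=\lambda(Q-\hat Q)$, we obtain $\Phi_\lambda(S_j)\le\Phi_\lambda(S)/8+64\cdot9\delta\le1152\delta$. This completes the induction. The total failure probability is at most $\sum_j\lambda_j/200\le1/100$.

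At step $j$, a draw from $G$ needs a draw from $Q$ only with probability $\lambda_j$. The expected number of model draws is therefore
\[
O\Bigl((n+n^2\kappa)\sum_j\lambda_j\log(200/\lambda_j)\Bigr)=O(n+n^2\kappa).
\]
If more than $100$ times this bound is needed, which has probability at most $1/100$, stop and use $S_0$ in place of $S_J$. Since $\lambda_J=1$, we have $\KL(Q\|S_J)\le\kappa$ with probability at least $0.98$. A final application of Lemma \ref{lem:surrogate}, started at $S_J$, gives $E[Q^n\varphi_R]\ge0.98\cdot0.89>0.87$. \qed

\end{document}
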